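# The Exact Error-Tolerance of Averaged Value Iteration and Its Separation from Gap-Increasing Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every Bellman backup has an error of at most $\varepsilon$, value iteration may return a policy that loses $2\gamma\varepsilon/(1-\gamma)^2$. We determine how far this loss can be reduced by averaging past backups, with any weights and any number of iterations. The optimal worst-case loss is exactly
$$\frac{2\varepsilon}{1-\gamma}\,\ln\frac{1}{1-\gamma}.$$
The lower bound holds even if the weights are chosen with full knowledge of the environment and the errors. An algorithm that stores two functions approaches it. Advantage learning removes the logarithm, so a gap-increasing operator is strictly more error-tolerant than every averaging of greedy value updates. We then show that, for contractions on general Banach spaces, no deterministic algorithm can remove the logarithm. The smallest fixed-point residual that can be guaranteed is exactly $\big(\frac{2}{\gamma}\ln\frac{1}{1-\gamma}-1\big)\varepsilon$.

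## 1 INTRODUCTION

Value-based deep reinforcement learning (RL) repeatedly fits a function to a Bellman backup (Mnih et al. (2015)), so it is an inexact form of value iteration (VI). VI can amplify the fitting errors by the square of the horizon (Bertsekas and Tsitsiklis (1996); Scherrer and Lesner (2012)).

Two kinds of remedy are in use. The first keeps the greedy value update and averages its results, through step sizes, ensembles of past networks (Anschel et al. (2017)) or anchors (Lee and Ryu (2023)). The second changes the update. Examples are advantage learning (AL) (Baird (1999); Bellemare et al. (2016)) and dynamic policy programming (Azar et al. (2012)). Kozuno, Uchibe and Doya (2019) unified the second kind as conservative value iteration (CVI), and argued that greedy value updates have limitations that CVI overcomes.

However, *(i) these limitations have been proved only for particular algorithms*, and the best achievable with greedy updates is unknown. Moreover, the benefit of gap-increasing operators is usually explained as an implicit averaging of errors, and *(ii) it is unknown whether explicit averaging can reproduce it*.

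We answer both questions for bounded errors:

1. (Theorem 1) Every averaging of greedy updates can lose $\frac{2\varepsilon}{1-\gamma}\ln\frac1{1-\gamma}$, however long it runs.
2. (Theorem 2) One simple averaging rule approaches this value, including the constant.
3. (Proposition 3) AL goes below this value, with no softmax.
4. (Theorem 4) On a suitable Banach space, the rule of Theorem 2 has the optimal residual among *all* deterministic algorithms.

Theorems 1 and 4 are the main contributions. Table 1 summarizes the consequences for RL.

| Algorithm | Asymptotic loss divided by $\varepsilon$ | $\gamma=0.99$ |
|---|---|---|
| VI | $2\gamma/(1-\gamma)^2$ | 19800 |
| Best averaging of greedy updates | $\frac{2}{1-\gamma}\ln\frac1{1-\gamma}$ | 921 |
| AL as $\alpha\to1$ | at most $2\gamma/(1-\gamma)$ | 198 |

Table 1: Worst-case amplification of errors. The middle row is new.

## 2 REINFORCEMENT LEARNING

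We consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with $|r|\le r_{max}$ and $\gamma\in(0,1)$. A policy $\pi$ has value functions $Q^\pi$ and $V^\pi$, and an optimal policy $\pi^*$ has $Q^*$ and $V^*$. We write $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$, $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$ and $(mQ)(s)=\max_aQ(s,a)$. Two constants appear throughout:
$$\omega:=\frac1{1-\gamma},\qquad \Lambda:=\sum_{t=0}^\infty\frac{\gamma^t}{t+1}=\frac{\ln\omega}{\gamma}.$$

### 2.1 Dynamic Programming

The Bellman optimality operator $TQ:=r+\gamma PmQ$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ with fixed point $Q^*$. Let $g$ be greedy with respect to $Q$. Since $\pi^*Q\le gQ$ and $Q-Q^g=(I-\gamma Pg)^{-1}(Q-TQ)$,
$$0\le Q^*-Q^g\le\gamma P\pi^*(Q^*-Q)+\gamma Pg(I-\gamma Pg)^{-1}(Q-TQ).\tag{1}$$
Hence the *loss* of $g$ satisfies
$$\|Q^*-Q^g\|_\infty\le\gamma\|Q^*-Q\|_\infty+\gamma\omega\|Q-TQ\|_\infty.\tag{2}$$
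We call $\|Q-TQ\|$ the *residual*.

### 2.2 Approximate Dynamic Programming

An inexact backup of $Q_k$ returns $Y_k=TQ_k+\varepsilon_k$. We assume $\|\varepsilon_k\|_\infty\le\varepsilon$ and nothing else about the errors. VI sets $Q_{k+1}=Y_k$. Its distance to $Q^*$ is asymptotically at most $\omega\varepsilon$, but its residual can be of the same order. This is the source of the quadratic loss.

AL with parameter $\alpha\in[0,1)$ uses the same inexact backup and adds a gap-increasing term:
$$\Psi_{k+1}=T\Psi_k+\varepsilon_k+\alpha(\Psi_k-m\Psi_k).\tag{3}$$

## 3 AVERAGED VI

*Averaged VI* is any algorithm of the form
$$Y_{-1}=Q_0,\qquad Y_k=TQ_k+\varepsilon_k,\qquad Q_k=\sum_{j=-1}^{k-1}w_{kj}Y_j,\tag{4}$$
where each $w_k$ is a probability vector. After $K$ backups, it returns a policy $g_K$ that is greedy with respect to $Q_K$. The averages are exact, as they are for an ensemble or a linear function class.

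### 3.1 Derivation of Tapered VI

The following picture motivates our choice of weights. Regard $w$ as a Markov chain that runs backward through the iterations. The residual of $Q_K$ compares two copies of this chain, one of which has taken an extra step. Each step at which the copies differ can contribute $2\varepsilon$. In VI they never meet.

Suppose instead that both copies draw the same random index at each step, and jump to it if it is earlier than their position. Each copy then roughly tracks the minimum of its draws. They differ after $t$ common draws only if the extra draw is the smallest of all $t+1$, which has probability $1/(t+1)$. This leads to $\Lambda$.

These weights have a simple recursive form, which we call *tapered VI*. For a parameter $c\ge2$,
$$Q_{k+1}=Q_k+\lambda_k(Y_k-Y_{k-1}),\qquad\lambda_k=\frac{K-k}{K-k+c}.\tag{5}$$
Since $\lambda_k$ decreases, (5) is an instance of (4). It keeps two functions between iterations and does not need to know $\varepsilon$.

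### 3.2 Connection to Other Algorithms

Averaged VI contains the following algorithms and their combinations:

- VI with any step sizes in $[0,1]$, with or without averaging of the iterates.
- VI with delayed or slowly moving targets, including the update of Averaged-DQN.
- Anchored VI, with any schedule of restarts.

With $c=1$, (5) is the dual optimal Halpern method of Yoon et al. (2024). The recursion is theirs; taking $c$ large is what gives the optimal constant below. AL is not of the form (4), because $m\Psi_k$ in (3) is not a linear function of past backups.

## 4 THEORETICAL ANALYSIS

All proofs are in the Appendix.

### 4.1 No Averaging Avoids a Logarithm

**Theorem 1.** *Let $\gamma\in(0,1)$, $\varepsilon,\eta>0$ and $K\ge0$. There exist a finite deterministic MDP with $r_{max}\le2\omega\varepsilon$, a function $Q_0$ with $\|Q_0-Q^*\|_\infty\le\omega\varepsilon$, and errors with $\|\varepsilon_k\|_\infty\le\varepsilon$, such that for every choice of weights in (4),*
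$$\|Q^*-Q^{g_K}\|_\infty\ \ge\ \frac{2\varepsilon}{1-\gamma}\ln\frac1{1-\gamma}-\eta.$$

The MDP and the errors are fixed before the weights. The theorem therefore covers weights that are random, adaptive, or optimized with knowledge of $Q^*$. The errors are simple: each entry equals $\pm\varepsilon$ and changes sign at most once.

**Remark 1.** *A softmax with a fixed inverse temperature $\beta$ does not lower the worst-case ratio of loss to $\varepsilon$.* Scaling the rewards, the errors and $Q_0$ by a factor $s$ is equivalent to replacing $\beta$ by $s\beta$. In our construction the bad action wins by a positive margin. Thus the same ratio is approached, as $s\to\infty$, with mellowmax backups and a Boltzmann policy.

### 4.2 Tapered VI Approaches the Lower Bound

The upper bound uses only the contraction property, so we state it for a general operator.

**Theorem 2.** *Let $T$ be a $\gamma$-contraction for a seminorm $\|\cdot\|$ on a vector space, with fixed point $Q^*$. Suppose $\|\varepsilon_k\|\le\varepsilon$ and $\|Q_0-Q^*\|\le D$. With $\kappa:=c/(K+c)$, tapered VI satisfies*
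$$\|Q_K-Q^*\|\le\omega\varepsilon+\omega\kappa D,\tag{6}$$
$$\|Q_K-TQ_K\|\le\Big(1+\frac{2c}{c-1}(\Lambda-1)\Big)\varepsilon+4\kappa(D+\omega\varepsilon).\tag{7}$$
*In particular, in an MDP with the norm $\|\cdot\|_\infty$,*
$$\|Q^*-Q^{g_K}\|_\infty\le\frac{c}{c-1}\cdot\frac{2\varepsilon}{1-\gamma}\ln\frac1{1-\gamma}+5\kappa\omega(D+\omega\varepsilon).\tag{8}$$

Take $c=\sqrt K$ and let $K\to\infty$. For every $D\ge\omega\varepsilon$, Theorems 1 and 2 give
$$\inf_{K,\,w}\ \sup\ \|Q^*-Q^{g_K}\|_\infty=\frac{2\varepsilon}{1-\gamma}\ln\frac1{1-\gamma},$$
where the supremum is over MDPs, errors and initial functions within $D$ of $Q^*$.

Little speed is given up. After $O(\omega\ln(D/\varepsilon))$ steps of plain VI we may take $D=2\omega\varepsilon$. A further $\lceil15c^2\omega\rceil$ steps of tapered VI make the last term of (8) at most $\omega\varepsilon/c$.

**Remark 2.** *Theorem 2 also gives $l_p$-norm bounds.* Fix distributions $\rho,\nu$ over $\mathcal S\times\mathcal A$ and $p\ge1$. Let $\mu$ range over the distributions $\rho P\pi_0\cdots P\pi_t$, for all $t\ge0$ and all policies. Define
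$$\|Q\|_\star:=\sup_\mu\|Q\|_{\mu,p},\qquad C:=\sup_\mu\|\mu/\nu\|_{\nu,2}.$$
By Jensen's inequality, each $P\pi$ is nonexpansive for $\|\cdot\|_\star$. Since $|TQ-TQ'|\le\gamma P\pi|Q-Q'|$ for some $\pi$, the operator $T$ is a $\gamma$-contraction for it. The Cauchy–Schwarz inequality gives $\|\varepsilon_k\|_\star\le C^{1/p}\|\varepsilon_k\|_{\nu,2p}$. By (1), the right side of (8) then bounds $\|Q^*-Q^{g_K}\|_{\rho,p}$, with $\varepsilon=C^{1/p}\max_k\|\varepsilon_k\|_{\nu,2p}$.

### 4.3 Gap-Increasing Operators Remove the Logarithm

The next bound follows from ideas in Kozuno et al. (2019, 2022) and Vieillard et al. (2020). We include it to make the comparison explicit.

**Proposition 3.** *If $\|\varepsilon_k\|_\infty\le\varepsilon$, a greedy policy $g_K$ of the AL iterate $\Psi_K$ satisfies*
$$\|Q^*-Q^{g_K}\|_\infty\le2\gamma\omega\big(1+\gamma(1-\alpha)\omega\big)\varepsilon+o(1)\qquad(K\to\infty).$$
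*The $o(1)$ term is uniform over errors, MDPs and initial functions with $r_{max}$ and $\|\Psi_0\|_\infty$ bounded.*

The value in Theorem 1 is $2\gamma\omega\Lambda\varepsilon$. Hence AL has a smaller worst-case loss than every averaged VI once $\gamma(1-\alpha)\omega<\Lambda-1$. At $\alpha=\gamma$, the ratio is already at least $\frac12\ln\omega$.

Theorem 2 of Kozuno et al. (2019) finds that AL and VI have the same error dependency. There is no contradiction. That theorem is expressed in the *moving average* of the errors, and producing a prescribed moving average can require errors $(1+\alpha)/(1-\alpha)$ times larger.

### 4.4 Contraction Alone Cannot Remove the Logarithm

AL uses the form of the Bellman operator. One may hope to match it with a generic accelerator, for example one with negative weights. The next theorem rules this out.

A *deterministic algorithm* on a Banach space $X$ queries points $x_0,\dots,x_{K-1}$, receives answers within $\varepsilon$ of $Tx_k$, and outputs $x_K$. Each $x_k\in X$ is an arbitrary function of the earlier answers. The algorithm knows $X$, $\gamma$ and $\varepsilon$.

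**Theorem 4.** *For every $\gamma\in(0,1)$ there is a separable Banach space $X$ with the following property. For all $\varepsilon,\eta>0$, every $K$ and every deterministic algorithm, there exist a $\gamma$-contraction $T:X\to X$, whose fixed point has norm at most $\omega\varepsilon$, and valid answers, such that*
$$\|x_K-Tx_K\|\ \ge\ (2\Lambda-1)\varepsilon-\eta.$$

By (7), tapered VI approaches $(2\Lambda-1)\varepsilon$ in every Banach space, so this constant is exact.

Theorem 4 also applies in the sup norm to every method whose iterates stay in the linear span of the answers, such as momentum and Anderson acceleration started at $0$. Indeed, $X$ embeds isometrically in $l_\infty$, and $T$ extends to a $\gamma$-contraction of $l_\infty$ by coordinatewise Lipschitz extension. Such a method never leaves $X$.

The undiscounted case follows.

**Corollary 5.** *Let $D\ge2\varepsilon$. Consider nonexpansive maps on Banach spaces that have a fixed point of norm at most $D$. The smallest residual that deterministic algorithms can guarantee with a finite budget of $\varepsilon$-inexact evaluations is $2\varepsilon\ln(D/\varepsilon)+O(\varepsilon)$.*

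## 5 RELATED RESEARCH

Scherrer and Lesner (2012) proved that the quadratic bound for VI is tight, and obtained a linear bound with non-stationary policies. Vieillard et al. (2020) obtained a linear bound for stationary policies through Kullback–Leibler regularization. Kozuno et al. (2022) analyzed the last policy of AL by differencing the averaged errors, as we do in Appendix D. A recent preprint (arXiv:2612.22753, Appendix J) shows that averaging fitted Q-iterates saves a horizon factor on one instance, and notes that the effect is specific to that instance. We know of no earlier lower bound that separates averaging with unrestricted weights from gap-increasing operators.

In fixed-point theory, (4) is an inexact Mann iteration. Bravo et al. (2019) bound the residual of the inexact Krasnosel'skii–Mann iteration. Bravo and Contreras (2024) do so for the Halpern iteration, where their bound grows like $K\varepsilon$ under persistent errors. Lee (2026) studies the dual Halpern iteration in normed spaces with stochastic evaluations. The lower bounds of Contreras and Cominetti (2023) and Bravo and Contreras (2024) concern the number of evaluations and vanish as it grows. Ours do not.

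Our proofs borrow several tools. Metrics defined recursively by optimal transport are due to Bravo and Cominetti (2018). The rotation argument of Appendix A is a classical observation on sliding windows; see Trotter and Winkler (1998) for related results. Appendix E uses a resisting oracle (Nemirovski and Yudin (1983)) in an Arens–Eells space (Weaver (2018)).

## 6 CONCLUSION

Averaging greedy value updates improves the amplification of errors from $2\gamma\omega^2$ to exactly $2\omega\ln\omega$. Gap-increasing operators remove the remaining logarithm, which no deterministic algorithm can do from the contraction property alone.

The results are worst-case statements. The MDP of Theorem 1 is very large, and the space of Theorem 4 is infinite-dimensional. We do not know whether negative weights can reduce the policy loss in MDPs, or whether Theorem 4 extends to randomized algorithms.

## A TWO LEMMAS ON SLIDING WINDOWS

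**Lemma 6.** *Let $U_1,\dots,U_{t+1}$ be i.i.d., and let $G$ be a measurable real function of $t$ arguments. Then*
$$\Pr\big(G(U_1,\dots,U_t)\ge G(U_2,\dots,U_{t+1})\big)\ge\frac1{t+1}.$$

*Proof.* Place the variables on a circle and evaluate $G$ on its $t+1$ windows of length $t$. The values cannot increase strictly all the way around. All $t+1$ pairs of consecutive windows have the same law. ∎

**Lemma 7.** *Let $Z=(Z_1,\dots,Z_n)$ be a random integer vector, and let $U$ be independent of $Z$. Let $a_t=\phi_t(Z_1,\dots,Z_{t-1},U)$. If $(a_1,\dots,a_n)$ has the same law as $Z$, then $\Pr(a_t\le Z_t)\ge1/(t+1)$ for every $t\le n$.*

*Proof.* Write $a=\phi(Z,U)$, and take independent copies $U_1,U_2,\dots$ of $U$. Set $Z^{(0)}=Z$ and $Z^{(k)}=\phi(Z^{(k-1)},U_k)$. By induction on $k$, each pair $(Z^{(k)},Z^{(k+1)})$ has the law of $(Z,a)$.

The $t$-th coordinate of $\phi$ reads only earlier coordinates of its input. By induction on $t$, there are therefore functions $G_t$ such that $Z^{(k)}_t=G_t(U_{k-t+1},\dots,U_k)$ for all $k\ge t$. Apply Lemma 6 to $Z^{(t)}_t$ and $Z^{(t+1)}_t$. ∎

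## B PROOF OF THEOREM 1

Steps 1–3 treat fixed weights. Step 4 removes the dependence on them.

**Step 1: a linear program.** For $k\le0$, let $w_k$ be the point mass at $k-1$. Let $Z_0=K$ and $Z_{t+1}\sim w_{Z_t}$. We call this strictly decreasing chain the *clock*. Fix $n\ge1$. The variables $Z_1,\dots,Z_n$ lie in $I:=\{-n,\dots,K-1\}$. Let $\mu$ be their joint law.

A *rule* $\sigma$ chooses each $a_t\in I$, for $t\le n$, as a function of $Z_1,\dots,Z_{t-1}$. There are finitely many rules. Let $\mu_\sigma$ be the law of $(a_1,\dots,a_n)$, and put
$$b_\sigma:=2\varepsilon\sum_{t=1}^n\gamma^{t-1}\Pr(a_t\le Z_t),\qquad\Delta:=2\varepsilon\sum_{t=1}^n\frac{\gamma^{t-1}}{t+1}.$$

Minimize $\sum_\sigma p_\sigma b_\sigma$ subject to $p\ge0$ and $\sum_\sigma p_\sigma\mu_\sigma=\mu$. A mixture of constant rules is feasible. Every feasible $p$ is a probability vector, so Lemma 7 with $U=\sigma\sim p$ shows that the minimum is at least $\Delta$.

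By linear programming duality, there is a function $u:I^n\to\mathbb R$ with $\mathbb E_{\mu_\sigma}u\le b_\sigma$ for all $\sigma$ and $\mathbb E_\mu u\ge\Delta$. Hence
$$\max_\sigma\big(\mathbb E_{\mu_\sigma}u-b_\sigma\big)\le\mathbb E_\mu u-\Delta.\tag{9}$$
Adding a constant to $u$ preserves (9), so we assume $\max u=0$.

**Step 2: a tree.** The states are the words $h$ over $I$ of length $|h|<n$, and the empty word is $s_0$. Action $a\in I$ leads from $h$ to $ha$. Words of length $n$ are merged into an absorbing terminal state with zero reward and zero error.

Let $\bar u(h)$ be the maximum of $u$ over the words that extend $h$. For all integers $j$, define
$$r(h,a)=\gamma^{-|h|}\big(\bar u(ha)-\bar u(h)\big),\qquad
\varepsilon_j(h,a)=\begin{cases}+\varepsilon,&j<a,\\-\varepsilon,&j\ge a.\end{cases}$$
The discounted rewards along a full word add up to its value of $u$.

Suppose that $Q_k$ vanishes at the terminal state and that
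$$Q_k=\sum_jw_{kj}(TQ_j+\varepsilon_j)\quad\text{for all integers }k\le K.\tag{10}$$
Step 3 arranges this. These conditions determine $f(k):=\max_{a\in I}Q_k(s_0,a)$ from the tree alone.

Equation (10) is the backward induction for the following $n$-step problem. The clock starts at $k$. At step $t$, a player who has seen the clock so far chooses $a_t$. The clock then jumps to some $j$, and the player receives $\gamma^{t-1}(r+\varepsilon_j)(a_1\cdots a_{t-1},a_t)$. The optimal value is $f(k)$.

Let $E:=\varepsilon\sum_{t=1}^n\gamma^{t-1}$. From $k=K$, rule $\sigma$ earns $E+\mathbb E_{\mu_\sigma}u-b_\sigma$ in expectation. From $k=Z_1$, the player may always choose the current position of the clock. Its word then has law $\mu$, and every error is $+\varepsilon$ because the clock decreases. This earns $E+\mathbb E_\mu u$. By (9),
$$\sum_jw_{Kj}f(j)\ \ge\ f(K)+\Delta.\tag{11}$$

All rewards are nonpositive, and every word has an action with reward zero. Backward induction gives $|\max_{a\in I}Q_k(h,a)|\le\omega\varepsilon$. An action with reward at most $-2\omega\varepsilon$ has value at most $-\omega\varepsilon$. We may therefore raise all smaller rewards to $-2\omega\varepsilon$ without changing any of these maxima, and we do so.

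**Step 3: a bad self-loop.** Fix $\eta'\in(0,\varepsilon]$ and add two actions at $s_0$:

- *Leave* has reward $f(K)+\omega\varepsilon$ and error $-\varepsilon$. It leads to a new absorbing state $z$ with reward $0$ and error $-\varepsilon$.
- *Stay* has reward $\theta:=(1-\gamma)f(K)-\varepsilon-\gamma\Delta+\eta'$ and error $+\varepsilon$. It returns to $s_0$.

At the other states, these two actions duplicate an existing one. Since $|f(K)|\le\omega\varepsilon$ and $2\varepsilon+\gamma\Delta\le2\omega\varepsilon$, we have $r_{max}\le2\omega\varepsilon$.

The errors do not depend on $j$ for $j<-n$. For $k\le-n$, let $Q_k$ be the fixed point of $Q\mapsto TQ+\varepsilon_{-n-1}$. Continue with $Q_{k+1}=TQ_k+\varepsilon_k$ up to $Q_0$, and give this $Q_0$ to the algorithm. Then $\|Q_0-Q^*\|_\infty\le\omega\varepsilon$, and (10) holds. Every $Q_k$ equals $0$ at the terminal state and $-\omega\varepsilon$ at $z$.

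It follows that $Q_K(s_0,\text{leave})=f(K)$. Since $(mQ_j)(s_0)\ge f(j)$, inequality (11) gives
$$Q_K(s_0,\text{stay})\ge\theta+\varepsilon+\gamma\big(f(K)+\Delta\big)=f(K)+\eta'.$$
So *stay* is the unique greedy action, and $V^{g_K}(s_0)=\omega\theta$. Leaving shows that $V^*(s_0)\ge f(K)+\omega\varepsilon$. Therefore
$$(Q^*-Q^{g_K})(s_0,\text{stay})\ \ge\ \gamma\omega(2\varepsilon+\gamma\Delta-\eta')=2\gamma\omega\varepsilon\sum_{t=0}^n\frac{\gamma^t}{t+1}-\gamma\omega\eta'.$$
Choose $n$ and $\eta'$, independently of the weights, so that the right side is at least $2\omega\varepsilon\ln\omega-\eta$.

**Step 4: one instance for all weights.** On a fixed instance, $Q_K$ is continuous in the weights. On the instance built for $w$, *stay* therefore wins by more than $\eta'/2$ for all weights in a neighborhood of $w$. The loss bound holds throughout that neighborhood. The set of weight arrays is compact, so finitely many of these neighborhoods cover it. Take the disjoint union of the corresponding instances. ∎

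## C PROOF OF THEOREM 2

**Representation.** Let $J\in\{-1,\dots,K-1\}$ be random, with $\Pr(J\ge j)=\lambda_j$ for $0\le j\le K$. By (5) and induction,
$$Q_k=\mathbb E\,Y_{\min(J,\,k-1)}.\tag{12}$$
Set $Q_k=Q^*$ for $k\le-1$, $Y_k=Q^*$ for $k\le-2$, and $Y_K=TQ_K$. Then (12) holds for all $k\le K$. Define $\varepsilon_k=Y_k-TQ_k$ for all these $k$. We have $\|\varepsilon_{-1}\|\le D$, and $\varepsilon_k=0$ for $k=K$ and for $k\le-2$.

Take independent copies $J_0,J_1,\dots$ of $J$. Let $A_0=K$, $B_0=J_0$ and
$$A_t=\min(J_t,A_{t-1}-1),\qquad B_t=\min(J_t,B_{t-1}-1).$$
Each chain visits $-1$ exactly once, $B_t\le A_t$, and the chains stay together once they meet.

Put $n_j=K-j+c$. Since $c\ge2$, we have $\lambda_j=1-c/n_j\le(n_{j+1}/n_j)^2$. Hence
$$\lambda_0\cdots\lambda_{t-1}\le(n_t/n_0)^2\qquad(0\le t\le K).\tag{13}$$

**Distance.** Iterating (12) and the contraction property gives
$$\|Q_K-Q^*\|\le\sum_{t\ge0}\gamma^t\,\mathbb E\|\varepsilon_{B_t}\|.$$
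For $t\le K$, we have $\Pr(B_t\ge0)=\lambda_0\cdots\lambda_t$. Thus $\Pr(B_t=-1)=\lambda_0\cdots\lambda_{t-1}\,c/n_t\le\kappa$ by (13). This probability is zero for $t>K$, and (6) follows.

**Residual.** We have $Q_K-TQ_K=\mathbb E[Y_{B_0}-Y_{A_0}]$. For $a\ne b$,
$$\|Y_a-Y_b\|\le\|\varepsilon_a\|+\|\varepsilon_b\|+\gamma\,\mathbb E\|Y_{\min(J,a-1)}-Y_{\min(J,b-1)}\|.$$
Let $F_t$ be the event $B_t<A_t$. Iterating gives
$$\|Q_K-TQ_K\|\le\mathbb E\sum_{t\ge0}\gamma^t\mathbf 1_{F_t}\big(\|\varepsilon_{A_t}\|+\|\varepsilon_{B_t}\|\big).\tag{14}$$

Now $F_t=F_{t-1}\cap\{J_t\ge B_{t-1}\}$, and $B_t=J_0-t$ on $F_t$. Consequently,
$$\Pr(F_t\mid J_0=j)=\lambda_j\lambda_{j-1}\cdots\lambda_{j-t+1}\qquad(t\le j+1).$$
Also, $\Pr(J=-1)=\kappa$, and $\Pr(J=j)=c/(n_jn_{j+1})$ for $0\le j<K$.

Let $F$ be the event that the chains are still apart when $B$ reaches $-1$. By (13),
$$\Pr(F)\le\kappa+\sum_{j=0}^{K-1}\frac{c}{n_jn_{j+1}}\cdot\frac{n_{j+1}^2}{n_0^2}\le2\kappa.$$
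On $F$, the sum in (14) is at most $2D+2\omega\varepsilon$. Off $F$, the event $F_t$ implies $t\le J_0$, so both indices are nonnegative. Since $\varepsilon_{A_0}=0$,
$$\|Q_K-TQ_K\|\le\varepsilon+2\varepsilon\sum_{t\ge1}\gamma^t\Pr(F_t,\ t\le J_0)+4\kappa(D+\omega\varepsilon).\tag{15}$$

Substituting $l=K-j$,
$$\Pr(F_t,\ t\le J_0)\le\sum_{l\ge1}\frac{c\,\Pi_l}{(l+c)(l+c-1)},\qquad\Pi_l:=\prod_{i=0}^{t-1}\frac{l+i}{l+i+c}.$$
Let $H_l:=\prod_{i=0}^{t}\frac{l+i}{l+i+c-1}$, so that $H_0=0$ and $H_l\to1$. Direct calculation gives
$$H_l-H_{l-1}=\frac{(c-1)(t+1)\,\Pi_l}{(l+c-1)(l+c-2)}.$$
Comparing terms and telescoping yields $\Pr(F_t,\ t\le J_0)\le\frac{c}{(c-1)(t+1)}$. With (15), this proves (7). Finally, (8) follows from (2), (6), (7) and $\gamma\Lambda=\ln\omega$. ∎

## D PROOF OF PROPOSITION 3

Let $Q_0=(1-\alpha)\Psi_0$ and $Q_{k+1}=\alpha Q_k+(1-\alpha)(T\Psi_k+\varepsilon_k)$. Suppose that $Q_k-mQ_k=(1-\alpha)(\Psi_k-m\Psi_k)$, which holds for $k=0$. Then (3) gives
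$$Q_{k+1}=\alpha\,mQ_k+(1-\alpha)\Psi_{k+1},$$
and this implies the same identity for $k+1$. So $Q_k$ and $\Psi_k$ have the same greedy policies.

Taking maxima gives $(1-\alpha)m\Psi_k=mQ_k-\alpha\,mQ_{k-1}$, and hence $(1-\alpha)T\Psi_k=TQ_k-\alpha TQ_{k-1}$ for $k\ge1$. Therefore $e_k:=Q_{k+1}-TQ_k$ satisfies
$$e_k=\alpha e_{k-1}+(1-\alpha)\varepsilon_k.$$

The following bounds hold up to terms that vanish with the stated uniformity. First, $\|e_k\|_\infty\le\varepsilon$ and $\|e_k-e_{k-1}\|_\infty\le2(1-\alpha)\varepsilon$. By contraction, $\|Q_k-Q^*\|_\infty\le\omega\varepsilon$ and $\|Q_k-Q_{k-1}\|_\infty\le2(1-\alpha)\omega\varepsilon$. Since $Q_k-TQ_k=e_{k-1}+TQ_{k-1}-TQ_k$, the residual is at most $\varepsilon+2\gamma(1-\alpha)\omega\varepsilon$. Apply (2). ∎

## E PROOF OF THEOREM 4

We build the space for errors of size $1$ and rescale at the end.

Let $d$ be a pseudometric on a set $M$, and let $\delta_y$ be the point mass at $y$. For a finitely supported $\xi:M\to\mathbb R$ of total mass zero, define
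$$\|\xi\|_d:=\inf\Big\{\sum_ic_i\,d(y_i,y_i'):\ \xi=\sum_ic_i(\delta_{y_i}-\delta_{y_i'}),\ c_i>0\Big\}.$$
This seminorm is monotone in $d$. We use the standard fact that, for finite $d$ and nonnegative $p,q$ of equal mass, $\|p-q\|_d$ is the least cost of transporting $p$ to $q$. In particular, $\|\delta_y-\delta_{y'}\|_d=d(y,y')$.

**Step 1: the points.** Let $M_0=\{y_{-1},y_{-2},\dots\}$. Given $M_n$, let $W_n$ be the set of finitely supported rational functions on $M_n$ with total mass one. Negative values are allowed.

To form $M_{n+1}$, add the formal symbols $[\tau]$ and $[\tau;v]$, for every nonempty finite sequence $\tau$ in $W_n$ and every $v\in W_n$. The sets $M=\bigcup_nM_n$ and $W=\bigcup_nW_n$ are countable. The point $[\tau]$ will be the answer after the queries $\tau$. The point $[\tau;v]$ will be the value at $v$ of a contraction consistent with those answers.

Give each point an *argument* in $W$ and a *height*:

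| Point $y$ | $\arg y$ | $h(y)$ |
|---|---|---|
| $y_j$ with $j<0$ | $\delta_{y_{j-1}}$ | 1 |
| $[\tau]$ | last entry of $\tau$ | 1 |
| $[\tau;v]$ | $v$ | 0 |

The *bag* of $\tau$ consists of $M_0$, the points $[\sigma]$ for all nonempty prefixes $\sigma$ of $\tau$ (including $\tau$), and all points $[\tau;v]$. Two distinct points are *adjacent* if some bag contains both.

**Step 2: the norm.** For a pseudometric $d$ on $M$ with values in $[0,\infty]$, define
$$\ell_d(y,y'):=h(y)+h(y')+\gamma\|\arg y-\arg y'\|_d\qquad(y\ne y').$$
Let $\Phi(d)$ be the shortest-path pseudometric of the adjacency graph with edge lengths $\ell_d$. Since $\ell_d$ satisfies the triangle inequality, $\Phi(d)=\ell_d$ on adjacent pairs.

Consider the pseudometrics that are at most $2\omega$ on $M_0\times M_0$. They are closed under pointwise suprema, so they form a complete lattice. The map $\Phi$ is monotone, and it preserves this lattice because $2+2\gamma\omega=2\omega$. A monotone self-map of a complete lattice has a fixed point (the Knaster–Tarski theorem). Fix $d=\Phi(d)$. Every other point is adjacent to $y_{-1}$, so induction on $n$ shows that $d$ is finite on each $M_n$.

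Let $X$ be the completion of the zero-mass functions under $\|\cdot\|:=\|\cdot\|_d$, modulo null vectors. Identify a function $v$ of mass one with $v-\delta_{y_{-1}}\in X$. Then $W$ is dense in $X$, so $X$ is separable.

For each $\tau$, put $T_\tau v:=\delta_{[\tau;v]}$. By adjacency, $\|T_\tau v-T_\tau v'\|=\gamma\|v-v'\|$, so $T_\tau$ extends to a $\gamma$-contraction of $X$. For each point $y$ of height $1$ in the bag of $\tau$,
$$\|T_\tau(\arg y)-\delta_y\|=1.\tag{16}$$
The fixed point $x^*$ of $T_\tau$ thus satisfies $\|\delta_{y_j}-x^*\|\le1+\gamma\|\delta_{y_{j-1}}-x^*\|$ for $j<0$. As $M_0$ is bounded, $\|x^*\|\le\omega$.

**Step 3: transport passes through earlier answers.** Fix any $v_0,\dots,v_K\in W$. Let $\tau_k=(v_0,\dots,v_k)$ and $y_k=[\tau_k]$. For $j<0$, put $v_j=\arg y_j$. All points $y_j$ with $j\le K$ lie in one bag, so
$$d(y_i,y_j)=2+\gamma\|v_i-v_j\|\qquad(i\ne j).\tag{17}$$

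**Lemma 8.** *Let $p$ be a finitely supported probability on $\{y_j:j\le K\}$, let $k\le K$, and let $\zeta>0$. There is a finitely supported probability $p'$ on $\{y_j:j<k\}$ such that*
$$\|p-p'\|+\|p'-v_k\|\le\|p-v_k\|+\zeta.$$

*Proof.* For $k<0$, take $p'=v_k$. Let $k\ge0$. Define the *branch* to be the set of points $[\sigma]$ and $[\sigma;v]$ for which $\tau_k$ is a prefix of $\sigma$.

The branch contains $y_k,\dots,y_K$. It does not meet the support of $v_k$, because each of its symbols contains $v_k$ and was created later than every point of that support. Any bag that meets the branch is the bag of a sequence with prefix $\tau_k$. The points of such a bag outside the branch are exactly the $y_j$ with $j<k$. So every path that leaves the branch visits one of these points.

Write $v_k=v_k^+-v_k^-$, and take an optimal transport from $p+v_k^-$ to $v_k^+$. Consider a portion of $p$ that is sent from $y_i$ to $y$. There is a $j<k$ with
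$$d(y_i,y_j)+d(y_j,y)\le d(y_i,y)+\zeta.$$
Indeed, take $j=i$ if $i<k$, and otherwise use a nearly shortest path. Route the portion through $y_j$, and let $p'$ be the distribution of these stops. The first legs transport $p$ to $p'$. The second legs, together with the unchanged transport of $v_k^-$, carry $p'+v_k^-$ to $v_k^+$. ∎

**Step 4: every answer is far from its query.** We show that
$$\|\delta_{y_K}-v_K\|\ge2\Lambda.\tag{18}$$

Identify $y_j$ with its index $j$. Fix $\zeta>0$, a choice of $p'$ for each $(p,k)$ in Lemma 8, and an optimal coupling of $p$ and $p'$. Let $U_1,U_2,\dots$ be i.i.d., each being a sequence of independent uniform variables.

For each $i\ge1$, we define positions $Z_{i,t}$ and probabilities $p_{i,t}$ by recursion on $t$. Start with $Z_{i,0}=K$ and $p_{i,0}=\delta_{y_K}$. Then:

- Let $p_{i,t+1}$ be the output of Lemma 8 for $p=p_{i,t}$ and $k=Z_{i+1,t}$.
- Draw $Z_{i,t+1}$ given $Z_{i,t}$ from the optimal coupling of $p_{i,t}$ and $p_{i,t+1}$, using a fresh coordinate of $U_i$.

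Induction on $t$ gives two facts. First, $p_{i,t}$ depends only on $U_{i+1},\dots,U_{i+t-1}$, and $Z_{i,t}$ has law $p_{i,t}$ conditionally on $(U_j)_{j>i}$. Second, $Z_{i,t}=G_t(U_i,\dots,U_{i+t-1})$ for a function $G_t$ that does not depend on $i$. The law of the whole construction is invariant under a shift of $i$.

By construction, $Z_{i,t+1}<Z_{i+1,t}$. So $Z_{i,t+1}\ne Z_{i,t}$ whenever $Z_{i,t}\ge Z_{i+1,t}$. By Lemma 6, this has probability at least $1/(t+1)$. Define
$$R_t:=\mathbb E\|p_{i,t}-v_{Z_{i+1,t}}\|,\qquad S_t:=\mathbb E\|p_{i,t+1}-v_{Z_{i+1,t}}\|,\qquad N_t:=\mathbb E\|v_{Z_{i,t}}-v_{Z_{i,t+1}}\|.$$
These are finite and do not depend on $i$. By optimality of the coupling and (17),
$$\mathbb E\|p_{i,t}-p_{i,t+1}\|=\mathbb E\,d(Z_{i,t},Z_{i,t+1})\ge\frac2{t+1}+\gamma N_t.$$
The triangle inequality, with $N_t$ evaluated at $i+1$, gives $R_{t+1}\le S_t+N_t$. By Lemma 8,
$$R_t+\zeta\ \ge\ \frac2{t+1}+\gamma N_t+S_t\ \ge\ \frac2{t+1}+\gamma R_{t+1}.$$
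Hence $\|\delta_{y_K}-v_K\|=R_0\ge2\Lambda-\omega\zeta$. Letting $\zeta\to0$ proves (18).

**Step 5: the oracle.** Fix $\zeta>0$ and let $s=\varepsilon/(1+\zeta)$. When the algorithm queries $x_k$, choose $v_k\in W$ within $\zeta$ of $x_k/s$, and answer with $s$ times the element $\delta_{y_k}$ of $X$. Choose $v_K$ in the same way for the output, and define
$$Tx:=s\,T_{\tau_K}(x/s).$$
This is a $\gamma$-contraction whose fixed point has norm at most $\omega\varepsilon$. By (16), each answer is within $s(1+\zeta)=\varepsilon$ of $Tx_k$. The algorithm is deterministic, so this is a valid run on $T$. By (16) and (18),
$$\|x_K-Tx_K\|\ge s(2\Lambda-1-2\zeta).$$
Taking $\zeta$ small completes the proof. ∎

## F PROOF OF COROLLARY 5

Choose $\gamma$ so that $\omega=D/\varepsilon$. Then $\ln\omega\le\Lambda\le\ln\omega+1$. Contractions are nonexpansive, so Theorem 4 gives the lower bound.

For the upper bound, let $T$ be nonexpansive with a fixed point $x^*$ of norm at most $D$. The fixed point of $\gamma T$ is within $D$ of $x^*$, and so within $2D$ of $0$. Run tapered VI on $\gamma T$ from $0$, with $c=2+\ln\omega$ and $K=\lceil c\omega\rceil$. By (7),
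$$\|x_K-\gamma Tx_K\|\le2\varepsilon\ln\omega+O(\varepsilon).$$
By (6), $\|x_K-x^*\|\le4D$, so $\|Tx_K\|\le5D$. Therefore
$$\|x_K-Tx_K\|\le\|x_K-\gamma Tx_K\|+5D/\omega\le2\varepsilon\ln(D/\varepsilon)+O(\varepsilon).\qquad∎$$
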